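# Solving MAXCUT and COLORING Semidefinite Programs to Fixed Accuracy in Sublinear Space and Almost-linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph with $n$ nodes and $m$ edges, Klein and Lu approximately solve the semidefinite relaxations of MAXCUT and COLORING in space $O(m)+\tilde O(n^{1.5})$. Later work reduced the working memory for MAXCUT to $O(n)$ numbers. We show that, at any fixed accuracy, both relaxations can be solved with much less than one bit per node and in almost-linear time. Our algorithms are randomized. They read the edge list in sequential passes and write the solution to an output stream.

Fix $\epsilon,\delta>0$. We solve the MAXCUT relaxation with an arbitrary feasible upper bound on each edge entry, meeting *every* bound to within $\epsilon$, in time $O((m+n)^{1+\delta})$ with $n/2^{\Omega(\sqrt{\log n})}$ bits. The same bounds follow for the COLORING relaxation. For the plain MAXCUT relaxation, $n^{1-\Omega(\delta\epsilon^2)}$ bits suffice when $\delta\le1$. We also prove that an algorithm which writes the solution in node order and uses $n/K$ bits needs time $\Omega(n\sqrt K)$, even on graphs of bounded degree.

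## 1 Introduction

Goemans and Williamson [11] approximate MAXCUT by rounding a semidefinite program that assigns a unit vector to each node. Karger, Motwani, and Sudan [14] use a similar program for COLORING. The two programs differ in one important way. The first asks that the inner products be small on average over the edges. The second asks that they be small on every edge.

Klein and Lu gave fast approximation algorithms for both programs [15], and then studied the space required [16]. By repeatedly reducing the rank of the current solution, they solve the MAXCUT relaxation in space $O(m+n^{1.5})$ and time $\tilde O(\epsilon^{-2}n^4)$ in exact arithmetic. They solve the COLORING relaxation in space $O(m)+\tilde O(\epsilon^{-2}n^{1.5})$.

Both resources have since been reduced. Matrix multiplicative weights solves the MAXCUT relaxation to fixed accuracy in nearly linear time [1, 17]. Ding et al. [6] and Yurtsever et al. [24] compute low-rank solutions, or low-rank approximations of solutions, in storage proportional to their size plus the number of constraints. Shinde, Narayanan, and Saunderson [21] implement the Goemans–Williamson algorithm with $3n$ numbers of working memory. For the MAX $k$-CUT relaxation, which has a constraint on each edge, they use $O(n+m)$ numbers [22]. They remove the term $m$ by sparsifying the graph, which discards constraints.

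All of these methods keep at least one number per node. Parallel algorithms such as [13] lead to polylogarithmic space at fixed accuracy, but the standard simulation takes superpolynomial time. In the streaming model, Fei and Rubinfeld [8] distinguish bipartite graphs from graphs far from bipartite in space $\tilde O(\sqrt n)$. They use the relaxation only in their analysis. Fei, Minzer, and Wang [7] show that any nontrivial approximation of MAXCUT in $o(\log n)$ passes needs space $n^{1-o(1)}$.

In this paper we solve both relaxations to fixed accuracy with $o(n)$ bits, in almost-linear time. The algorithm periodically forgets the state of almost every node, and recomputes states when it needs them. The harder program is COLORING. It may have order $n^2$ constraints, and we must satisfy each of them without room to record even one constraint per node.

## 2 Overview

The input is a read-only list of the edges of a simple graph. An edge $e=ij$ carries a nonnegative integer weight and a bound $b_e\in[-1,1]$, both written in binary with $O(\log n)$ bits. Let $c_e$ be the weights scaled to sum to one. For a distribution $p$ on the edges, write $p(X)=\sum_e p_eX_e$, where $X_e=X_{ij}$. We consider the program

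$$
\begin{array}{lll}
\min & c(X)\\
\text{s.t.} & X_e\le b_e & \text{for every edge } e\\
& X_{ii}=1 & \text{for every node } i\\
& X\succeq0.
\end{array}\tag{1}
$$

An *$\epsilon$-solution* is a list of vectors of length at most one whose Gram matrix $X$ has $X_e\le b_e+\epsilon$ for every $e$, and has $c(X)$ at most the optimum plus $\epsilon$. Raising the diagonal of $X$ to one keeps it positive semidefinite and changes no edge entry. The vectors are written in node order to a write-only stream. Space is counted in bits and includes all stored randomness.

Throughout, $0<\epsilon\le1/2$ and $K$ is an integer with

$$\epsilon^{-1}\log_2 n\le K\le n^{c_0},\tag{2}$$

where $c_0>0$ is a small absolute constant.

**Theorem 1** Assume (2), and suppose (1) is feasible. A randomized algorithm outputs an $\epsilon$-solution with probability at least $1-n^{-2}$. It uses $O(n/K)$ bits, $K^{O(\epsilon^{-4}\log K)}$ passes over the input, and time $(m+n)K^{O(\epsilon^{-4}\log K)}$.

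For fixed $\epsilon$ and $\delta$, take $\log K$ to be a small multiple of $\sqrt{\log n}$. This gives time $O((m+n)^{1+\delta})$ and space $n/2^{\Omega(\sqrt{\log n})}$. Taking $\log K=o(\sqrt{\log n})$ gives time $(m+n)^{1+o(1)}$. Unlike the running times of [16, 21], ours are not polynomial in $1/\epsilon$.

### 2.1 MAXCUT

The MAXCUT relaxation maximizes $(1-c(X))/2$, with all $b_e=1$. Its optimum is at least $1/2$, so an $\epsilon$-solution has relative error at most $\epsilon$. Here we obtain a better tradeoff.

**Theorem 2** If all $b_e=1$, then Theorem 1 holds with $K^{O(\epsilon^{-2})}$ passes and time $(m+n)K^{O(\epsilon^{-2})}$. Within these bounds one can also output a cut whose expected weight is at least $0.878-\epsilon$ times the maximum.

A slowdown polynomial in $K$ cannot be avoided on sparse graphs.

**Theorem 3** For every $0<\alpha\le1$ there is a $d$ with the following property. Consider a randomized algorithm with $S\ge\log_2 n$ bits of memory and random access to adjacency lists. Suppose that on every $d$-regular bipartite graph, with probability at least $1/2$, it writes in node order vectors of length at most one whose average inner product over the edges is at most $-\alpha$. Then, for $n$ divisible by four, its worst-case time is $\Omega(n\sqrt{n/S})$.

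In our basic step, each node moves away from one random neighbor. We represent the current matrix by random samples, as in [21]. From time to time each sample loses all but a $K^{-O(1)}$ fraction of its coordinates, in the spirit of randomly sparsified iteration [18]. We show that $O(\epsilon^{-2}\log K)$ steps make up for this loss. Each step at most doubles the number of earlier states on which a node depends, so recomputation is cheap. Trading space for recomputation in batches is familiar from directed connectivity [2].

The steps do not commute, and a product of such steps with one real step size can fail to make progress [25]. We therefore use many complex step sizes together. The analysis adapts the interpolation argument behind the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [23]. Complex step sizes also appear in a recent analysis of online PCA [26].

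### 2.2 COLORING

The COLORING relaxation minimizes $\max_eX_e$ over $X\succeq0$ with unit diagonal.

**Corollary 4** The COLORING relaxation can be solved to additive error $\epsilon$ within the bounds of Theorem 1.

Klein and Lu [15] reduce COLORING to a sequence of weighted MAXCUT programs. We cannot store the weights, so each round must recompute the earlier ones. With order $\log n$ rounds this would take superpolynomial time.

We reduce the depth of this recursion to $O(\epsilon^{-2}\log K)$. A *repair step*, which adds no branching to the recomputation, makes the graph of violated edges sparse outside a small set of nodes. Only violated edges then receive weights. After few rounds, the remaining violations are covered by a set of nodes small enough to store. Reweighting these nodes as in Clarkson's algorithm [4] finishes the job without further recursion.

### 2.3 MAXCLIQUE

**Corollary 5** Given $q\ge2$ and a perfect graph with clique number at most $q$, a maximum clique can be found with probability at least $1-1/n$ within the bounds of Theorem 1 for $\epsilon=1/(2q^2)$.

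### 2.4 Outline

Section 3 gives preliminaries. Sections 4 and 5 define and analyze the forgetful process, and Section 6 describes the repair step. Sections 7 and 8 give the main subroutine and prove Theorem 2. Sections 9 and 10 prove Theorem 1 and Corollary 4. Section 11 treats perfect graphs, and Section 12 proves Theorem 3.

## 3 Preliminaries

Let $\eta$ be the power of two in $(\epsilon/128,\epsilon/64]$. Let $k$ be the least power of two that is at least $K^a$, where $a$ is a large absolute constant. We take $c_0$ so small that (2) forces $k\le n$ and makes $K$ larger than any constant we need. With $C$ a large constant, put

$$
\ell=\lceil\eta^{-2}\ln k\rceil,\quad Q=\lceil\log_kn\rceil,\quad h=K^7,\quad T=Q\ell h,\quad \gamma=K^{-5},\quad s=\lceil C(n/k)\ln n\rceil.
$$

Since $Q\ell\le4\eta^{-2}\ln n=O(K^2)$, we have $K^7\le T\le K^{10}$. We write $\mathrm{poly}(K)$ only for polynomials whose degree does not depend on $a$. Thus $k$ can be made larger than any of them. We split the nodes into at most $k$ *blocks* of at most $s$ consecutive nodes.

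Let $\iota=\sqrt{-1}$ and $\ln^+x=\max(0,\ln x)$. For a random variable $U$, let $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. Define

$$\varphi(u)=\frac{\pi}{2(\cosh\pi u+1)}.$$

This is a probability density, with mass at most $2e^{-\pi T}$ outside $[-T,T]$.

**Lemma 1** Let $f$ be drawn at random from a finite set of entire functions that are bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose $f(0)=1$ and $\mathbb E|f(\iota u)|^2\le1$ for all real $u$. Then

$$\mathbb E\operatorname{Re}f'(0)\le\int\varphi(u)\,\mathbb E\ln^+|f(1+\iota u)|\,du.$$

**Proof** Hirschman's inequality [12] (see also [23]) states that, for such a function and $0<\theta<1$,

$$
\ln|f(\theta)|\le\frac{\sin\pi\theta}{2}\int\left(\frac{\ln|f(\iota u)|}{\cosh\pi u-\cos\pi\theta}+\frac{\ln|f(1+\iota u)|}{\cosh\pi u+\cos\pi\theta}\right)du.
$$

Take expectations. The first term is nonpositive by Jensen's inequality. In the second, replace $\ln$ by $\ln^+$. Divide by $\theta$, let $\theta\to0$, and use dominated convergence. $\square$

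Let $D=6T^2$. Define the grid

$$Z=\{1+\iota Tj/D^2: j\in\mathbb Z,\ |j|\le D^2\},\qquad N=|Z|=\mathrm{poly}(K).$$

**Lemma 2** Let $f$ be entire, with $|f(\zeta)|\le e^{1.1T|\zeta|}$ everywhere. If $|f|\le\Gamma$ on $Z$, where $\Gamma\ge1$, then $|f(1+\iota u)|\le5\Gamma$ for all $u\in[-T,T]$.

**Proof** The function $z\mapsto f(1+\iota Tz)$ is bounded by $e^{4T^2}$ on $|z|=2$. By Cauchy's estimates, its Taylor polynomial $g$ of degree $D$ approximates it on $[-1,1]$ to within $e^{4T^2}2^{-D}\le1$. Markov's polynomial inequality gives $\max|g'|\le D^2\max|g|$ on that interval. Every point of the interval is within $1/(2D^2)$ of some $j/D^2$. Hence $\max|g|\le\Gamma+1+\frac12\max|g|$, and so $|f|\le2\Gamma+3$ on the segment. $\square$

**Lemma 3** If $U,V$ are bounded complex random variables with $\mathbb E[V\mid U]=0$, then $\|U+V\|_4^2\le\|U\|_4^2+4\|V\|_4^2$.

**Proof** Let $u=\|U\|_4$ and $v=\|V\|_4$. Expand $(|U|^2+2\operatorname{Re}\bar UV+|V|^2)^2$. The term linear in $V$ has mean zero. By Hölder's inequality, the rest has mean at most

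$$u^4+6u^2v^2+4uv^3+v^4\le u^4+8u^2v^2+3v^4\le(u^2+4v^2)^2.\qquad\square$$

## 4 Compact representation by forgetful samples

We first describe a random process without regard to space. Fix a positive probability vector $\pi$ on the nodes. A *flow* is a symmetric nonnegative matrix $w$ with $\sum_jw_{ij}\le\pi_i$ for every $i$. Write $|w|=\sum_{i,j}w_{ij}$. To *draw partners from $w$* is to give node $i$ the partner $j$ with probability $w_{ij}/\pi_i$, and no partner with the remaining probability. The choices of different nodes may be arbitrarily correlated.

A *sample* is an array of complex numbers $x_i(\zeta)$, indexed by nodes $i$ and points $\zeta\in Z$. It is initially zero. To *reset* it is to apply

$$x_i(\zeta)\leftarrow\beta_ix_i(\zeta)+g_i.$$

Here $g_i$ is a uniform sign, and $\beta_i$ is an independent bit with mean $1/k$. The pairs $(\beta_i,g_i)$ are four-wise independent. They are read off from the values of a random polynomial of degree at most three over a binary field of size between $2n$ and $4n$. Each reset of each sample has its own polynomial.

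The process carries $2T$ groups of $R$ samples each. To *consult* a group is to form a vector for each node $i$, as follows. List the real and imaginary parts of $x_i(\zeta)$, over all $\zeta$ and all samples of the group. Truncate each to $[-M,M]$, and divide by $\sqrt{RN}$. The numbers $R,M=\mathrm{poly}(K)$ are fixed in Lemma 4.

There are $Q$ *epochs* of $\ell h$ steps. Each epoch begins by resetting every sample. Step $t$, for $1\le t\le T$, is as follows.

1. Consult an unused group, and project the vectors onto the unit ball. Call the results $v^t_i$ and their Gram matrix $\hat X^t$.
2. Choose a flow $w^t$, and draw partners from it.
3. In every sample, simultaneously for each node $i$ that has a partner $j$, let
$$x_i(\zeta)\leftarrow\cosh(\eta\zeta)\,x_i(\zeta)-\sinh(\eta\zeta)\,x_j(\zeta).$$
4. Consult another unused group. Let $y^t_i$ be the logarithm of the length of the vector of $i$, truncated to $[0,1]$. In every sample, let $x_i(\zeta)\leftarrow e^{-\zeta y_i^t}x_i(\zeta)$.

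The *history* consists of all random choices made so far, except the polynomials of the unused groups. The flow may depend on the history in any way. The probabilities in line 2 are conditional on the history.

Fix a history, and run a new independent sample $x$ through it, using the same partners and the same numbers $y_i^t$. At any moment define

$$X_{ij}=\frac1N\sum_{\zeta\in Z}\operatorname{Re}\mathbb E\big[\,\overline{x_i(\zeta)}\,x_j(\zeta)\big].$$

This matrix is positive semidefinite and is determined by the history. Let $X^t$, $\dot X^t$, and $\ddot X^t$ be its values before step $t$, after line 3, and after line 4. Given the history, the samples of an unused group are independent copies of $x$.

We compute in fixed point with $O(T)$ bits, and round the vectors $v_i^t$ toward zero. The rounded values of $y_i^t$ are by definition the ones the process uses. For $0\le\operatorname{Re}\zeta\le1$ we have $|\cosh\eta\zeta|+|\sinh\eta\zeta|\le2$ and $|e^{-\zeta y_i^t}|\le1$. A step therefore at most doubles the largest existing error. So the computed samples can be kept within $2^{-T}$ of the exact ones.

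**Lemma 4** With probability at least $1-n^{-5}$, the following hold for all $t,i,j$:

$$|\hat X^t_{ij}-X^t_{ij}|\le\eta/2,\qquad \big|e^{2y^t_i}-\max(1,\dot X^t_{ii})\big|\le1/T.\tag{3}$$

As long as (3) has not failed, $X^t_{ii},\ddot X^t_{ii}\le1+1/T$ and $\dot X^t_{ii}\le3$.

**Proof** We begin with the last statement. A reset turns $X_{ii}$ into $1+X_{ii}/k\le1+1/T$. For $\zeta\in Z$ we have $|\cosh\eta\zeta|^2+|\sinh\eta\zeta|^2=\cosh2\eta$. Cauchy–Schwarz then gives $\dot X_{ii}\le2(1+1/T)\cosh2\eta\le3$. Finally, $\ddot X_{ii}=e^{-2y_i}\dot X_{ii}\le1+1/T$ by (3).

Now fix a history in which (3) has not yet failed. Then $\|x_i(\zeta)\|_2^2\le3N$ at all times so far. Fix $\zeta$. We claim that every linear form $F(x)=\sum_j\alpha_jx_j(\zeta)$ satisfies

$$\|F(x)\|_4^2\le16\|F(x)\|_2^2.\tag{4}$$

Each monomial of $F(x)$ involves the variables of at most one node from each reset. So both sides are unchanged if we make the pairs $(\beta_j,g_j)$ fully independent, and we do so.

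The claim holds initially. Lines 3 and 4 are fixed linear maps, so they preserve it. A reset turns $F(x)$ into

$$F(x)/k+\sum_j\alpha_j\xi_j,\qquad \xi_j=(\beta_j-1/k)x_j(\zeta)+g_j.$$

Given $x$, the $\xi_j$ are independent and have mean zero. We have $\|\xi_j\|_2\ge1$. By induction, $\|\xi_j\|_4\le1+4k^{-1/4}\sqrt{3N}\le2$. The new squared 2-norm is thus at least $\|F(x)/k\|_2^2+\sum|\alpha_j|^2$. By repeated use of Lemma 3, the new squared 4-norm is at most $\|F(x)/k\|_4^2+16\sum|\alpha_j|^2$. This proves (4).

Every real or imaginary part $U$ of a coordinate therefore has $\|U\|_4\le B_0=4\sqrt{3N}$. Truncation changes $U$ by at most $U^2/M$. It therefore changes the mean of a product of two such parts by at most $2B_0^3/M$. Take $M=\lceil32TB_0^3\rceil$. The inner product of the consulted vectors of $i$ and $j$ then has mean within $1/(8T)$ of the current $X_{ij}$.

This inner product is an average of $R$ independent terms bounded by $2M^2$. By Hoeffding's inequality, some $R=\mathrm{poly}(K)$ makes all the inner products accurate to $1/(2T)$, including rounding, except with probability $n^{-7}$. In line 4 this gives the second part of (3). In line 1 the squared lengths are at most $1+2/T$, so projection changes the inner products by $O(1/T)$. This gives the first part. A union bound over the $2T$ consultations completes the proof. $\square$

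## 5 A bound on the regret

The next lemma says that the process competes with every fixed solution. Each reset costs only $O(\eta^{-1}\ln k)$.

**Lemma 5** For every fixed $X^*\succeq0$ with unit diagonal,

$$\mathbb E\sum_{t=1}^T\sum_{i,j}w^t_{ij}\big(\hat X^t_{ij}-X^*_{ij}-2\eta\big)\le\frac{3Q\ln k}{\eta}.$$

**Proof** For a family $V=(V_i)$ of complex vectors, let $\|V\|_\pi^2=\sum_i\pi_i|V_i|^2$. Draw partners from a flow $w$, and apply line 3 to $V$ with an arbitrary complex $\zeta$. Put $\sigma=2\eta\operatorname{Re}\zeta$. The expected change in $\|V\|_\pi^2$ is

$$\sum_{i,j}w_{ij}\Big((\cosh\sigma-1)|V_i|^2-\sinh\sigma\,\operatorname{Re}\langle V_i,V_j\rangle\Big).\tag{5}$$

To see this, pair the terms $ij$ and $ji$. Then use the identities $|\cosh z|^2+|\sinh z|^2=\cosh(2\operatorname{Re}z)$ and $2\operatorname{Re}(\overline{\cosh z}\,\sinh z)=\sinh(2\operatorname{Re}z)$.

Let $Y=\sum_{t,i}\pi_iy_i^t$. We bound $\mathbb EY$ from both sides.

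*Upper bound.* Suppose (3) holds throughout. Then $2y_i\le\dot X_{ii}-\ddot X_{ii}+1/T$ at every step. Indeed, if $\dot X_{ii}<1$, then $2y_i\le e^{2y_i}-1\le1/T$. Otherwise

$$\dot X_{ii}-\ddot X_{ii}\ge(e^{2y_i}-1/T)(1-e^{-2y_i})\ge2y_i-1/T.$$

Put $\Delta_t=\sum_i\pi_i(\dot X^t_{ii}-X^t_{ii})$. Within an epoch, the sum of $X^t_{ii}-\ddot X^t_{ii}$ telescopes to at most 2. Hence

$$2Y\le\sum_t\Delta_t+2Q+1.\tag{6}$$

Let $G_t$ be the event that (3) has not failed before the partners of step $t$ are drawn. On $G_t$ we have $|\Delta_t|\le3$. Apply (5) to the new sample $x$, and average over $Z$. Since $(e^{2\eta}-1-2\eta)(1+1/T)\le3\eta^2$, the conditional mean of $\Delta_t$ on $G_t$ is at most

$$\sum_{i,j}w_{ij}^t(3\eta^2-2\eta X^t_{ij})\le\sum_{i,j}w_{ij}^t(4\eta^2-2\eta\hat X^t_{ij}).$$

The last sum always has absolute value at most one. Replace $\Delta_t$ by $1_{G_t}\Delta_t$ in (6), and take expectations. The runs in which (3) fails contribute an error of at most $6Tn^{-5}\le1$. Therefore

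$$\mathbb EY\le-\eta\,\mathbb E\sum_{t,i,j}w^t_{ij}(\hat X^t_{ij}-2\eta)+Q+1.\tag{7}$$

*Lower bound.* Let $W_t(\zeta)$ be the matrix of lines 3 and 4 of step $t$, now for every complex $\zeta$. Let $W=W_T\cdots W_1$, with the resets omitted. Let $U=(U_i)$ be unit vectors with Gram matrix $X^*$. Define

$$f(\zeta)=\langle U,W(\zeta)U\rangle_\pi=\sum_{i,j}\pi_iW_{ij}(\zeta)X^*_{ij}.$$

The function $f$ is entire, and there are finitely many possibilities for it. Each $W_t(0)$ is the identity. So $f(0)=1$ and

$$\mathbb Ef'(0)=-\mathbb EY-\eta\,\mathbb E\sum_{t,i,j}w^t_{ij}X^*_{ij}.\tag{8}$$

Bounding the absolute row sums of each $W_t$ gives $|f(\zeta)|\le e^{(1+\eta)T|\zeta|}$ everywhere, and $|f|\le2^T$ on the strip.

For imaginary $\zeta$, line 3 preserves $\|V\|_\pi^2$ in conditional expectation, by (5). Line 4 preserves it exactly, whatever the values $y_i^t$ are. Hence $\mathbb E|f(\iota u)|^2\le\mathbb E\|W(\iota u)U\|_\pi^2=1$, and Lemma 1 applies.

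Fix a complete history satisfying (3), and a point $\zeta\in Z$. Let $g$ be the sign vector of the first reset of the new sample. Given $g$, the final value of $x(\zeta)$ has mean $k^{1-Q}W(\zeta)g$. Therefore

$$k^{2-2Q}\sum_j|W_{ij}(\zeta)|^2\le\mathbb E|x_i(\zeta)|^2\le2N.$$

It follows that $|f|\le\Gamma=\sqrt{2Nn}\,k^Q$ on $Z$. Since $n\le k^Q$, we have $5\Gamma\le k^{2Q}$. Lemmas 1, 2, and 4 now give

$$\mathbb Ef'(0)\le2Q\ln k+T(2e^{-\pi T}+n^{-5})\le2Q\ln k+1.$$

Combine this with (7) and (8), and use $Q+2\le Q\ln k$. $\square$

## 6 The repair step

Assume now that every $\pi_i\ge1/(4n)$. Let $H$ be a graph on the nodes, and let $H(i)$ be the set of neighbors of $i$. Later $H$ will be the graph of violated edges. We construct a flow on $H$ whose partners can all be taken from one short list. The construction peels nodes by degree, as in [19], and estimates the degrees by sampling, as in [5].

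Let $\rho=\lfloor\log_2(n/k)\rfloor$, and let $A_0$ contain all nodes. For $r=0,\dots,\rho-1$ do the following.

1. Draw a list $S_r$ of $s$ independent nodes from $\pi$.
2. Let $A_{r+1}$ consist of those $i\in A_r$ for which at most $2^{-r-1}s$ entries of $S_r$ lie in $H(i)\cap A_r$.

The *level* $r_i$ of node $i$ is the largest $r$ with $i\in A_r$. Let $B$ be the set of nodes of level less than $\rho$. Define

$$\kappa_{ij}=\frac{2^{\min(r_i,r_j)}}{4(\rho+1)}\ \text{ if } ij\in H,\qquad \kappa_{ij}=0\ \text{ otherwise},\qquad w^H_{ij}=\pi_i\pi_j\kappa_{ij}.$$

To choose partners, draw one more list $S_\rho$ of $s$ nodes from $\pi$, and one uniform number $\tau\in[0,1)$. Node $i$ lays out consecutive intervals starting at zero, one of length $\kappa_{ij}/s$ for each entry $j$ of $S_\rho$. Its partner is the entry whose interval contains $\tau$, if there is one.

**Lemma 6** With probability at least $1-n^{-10}$ over $S_0,\dots,S_{\rho-1}$, the following statements hold.

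- The matrix $w^H$ is a flow, and $\pi(B)\le16(\rho+1)|w^H|$.
- The graph $H-B$ has maximum degree at most $16k$.
- For each node, the law of its partner is within total variation distance $n^{-10}$ of the law prescribed by $w^H$.

**Proof** The list $S_r$ is independent of $A_r$, and $2^{-r}s\ge C\ln n$. By Chernoff bounds, with the stated probability we have for all $r<\rho$

$$\pi(H(i)\cap A_r)\le2^{-r}\ \text{ if } i\in A_{r+1},\qquad \pi(H(i)\cap A_r)\ge2^{-r-2}\ \text{ if } r_i=r.$$

The first inequality implies $\pi(H(i)\cap A_r)\le2^{1-r}$ for every $r\le r_i$. Thus

$$\sum_j\pi_j\kappa_{ij}\le\frac{1}{4(\rho+1)}\sum_{r\le r_i}2^r\pi(H(i)\cap A_r)\le\frac12.$$

For $i\in B$, the second inequality gives $\sum_j\pi_j\kappa_{ij}\ge1/(16(\rho+1))$. This proves the first statement.

For $i\notin B$, the neighbors of $i$ outside $B$ have total mass at most $2^{1-\rho}\le4k/n$. Each has mass at least $1/(4n)$. This proves the second statement.

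The intervals that $i$ assigns to $j$ have expected total length $\pi_j\kappa_{ij}=w^H_{ij}/\pi_i$. So the only error in the law comes from length extending beyond 1. The total length is a sum of $s$ independent terms in $[0,n/(ks)]$, and its mean is at most $1/2$. It exceeds 1 with probability at most $e^{-ks/(6n)}\le n^{-11}$, and it never exceeds $n$. This proves the third statement. $\square$

## 7 The algorithm for VECTOR MAXCUT

The subroutine Solve$(\mu,p)$ takes a distribution $p$ on the edges, and a distribution $\mu$ on the nodes with every $\mu_i\ge1/(2n)$. It uses

$$\pi_i=\frac{\mu_i}{2}+\frac14\sum_{e\ni i}p_e.$$

The matrix $w^p$ with $w^p_{ij}=p_{ij}/4$ is a flow, and $|w^p|=1/2$.

A *trial* runs the process of Section 4, with line 2 of step $t$ carried out as follows.

1. Let $H_t$ consist of the edges with $\hat X^t_e>b_e+3\eta$. Draw the lists of Section 6 that define the levels, the set $B_t$, and the matrix $w^{H_t}$.
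2. With probability $1/h$, make an *edge step*. Draw one uniform $\tau\in[0,1)$. Each node $i$ lays out intervals of lengths $w^p_{ij}/\pi_i$, and selects the one containing $\tau$, if any.
3. Otherwise make a *repair step*, choosing partners as in Section 6.

The trial returns the vectors $v_i^t$ and the set $B_t$, for a uniformly random $t$ chosen in advance. It is abandoned if some epoch has more than $6\ell$ edge steps. It is also abandoned if the number of bits $\beta_i$ equal to one, over all samples and resets, exceeds $10/\eta$ times its expectation.

Solve runs $O(\eta^{-1}\log n)$ independent trials. Among the results that satisfy (b) and (c) below, it returns one with the least $p(X)$. If there is none, it reports failure.

**Lemma 7** Let $X^*$ be feasible for (1). With probability at least $1-n^{-4}$, Solve returns vectors with Gram matrix $X$, and a set $B$, such that

- (a) $p(X)\le p(X^*)+9\eta$;
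- (b) $\mu(B)\le\gamma$;
- (c) the edges with $X_e>b_e+3\eta$ and with both ends outside $B$ form a graph of maximum degree at most $16k$.

**Proof** Consider an ideal trial, which is never abandoned and is corrected in two ways. If the conclusion of Lemma 6 fails, it uses the zero flow in place of $w^{H_t}$. Otherwise it alters each node's partner in a repair step, with probability at most $n^{-10}$, so that the partner has exactly the prescribed law.

Real trials draw $\tau$ and each list entry using $O(\log n)$ random bits. The resulting errors in distribution are an arbitrarily small inverse polynomial, and the ideal trial corrects them in the same way. The probability that any correction occurs is at most $n^{-7}$.

In the ideal trial, condition on the history up to the choice between the two kinds of step. The partners are then drawn from the flow $w^p/h+(1-1/h)w^{H_t}$. On the edges of $H_t$ we have $\hat X^t_e-X^*_e-2\eta\ge\eta$. Lemma 5 therefore gives

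$$\mathbb E\sum_t\left(\frac{p(\hat X^t)-p(X^*)-2\eta}{2h}+\frac\eta2|w^{H_t}|\right)\le\frac{3Q\ln k}{\eta}.$$

For the random $t$, let $\Psi=p(\hat X^t)+h\eta|w^{H_t}|$. Multiplying by $2h/T=2/(Q\ell)$ gives $\mathbb E\Psi\le p(X^*)+8\eta$. Apply Markov's inequality to $\Psi+1\ge0$. With probability at least $\eta/(2+9\eta)\ge\eta/3$, we get $\Psi\le p(X^*)+9\eta$.

In that event (a) holds, and $h\eta|w^{H_t}|\le3$. If no correction has occurred, Lemma 6 gives (c). It also gives

$$\mu(B_t)\le2\pi(B_t)\le\frac{96(\rho+1)}{h\eta}=O(K^{-6}),$$

which proves (b).

The number of edge steps in an epoch is binomial with mean $\ell$. So a trial is abandoned with probability at most $Q2^{-6\ell}+\eta/10$. A real trial thus satisfies (a), (b), and (c) with probability at least $\eta/5$. The lemma follows by repetition. $\square$

## 8 Recomputing the vectors

A *scan* of $p$ presents the edges in a fixed order, with their bounds and with $\mathrm{poly}(K)$-bit integer weights proportional to $p$. We assume that any $\mu_i$ can be looked up in time $\mathrm{poly}(K)$, and that the $\mu_i$ have a common denominator of $\mathrm{poly}(K)$ bits. Each node lays out its intervals in scan order.

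**Lemma 8** Solve can be implemented with $(n/k)\mathrm{poly}(K)$ bits and $A=K^{O(\epsilon^{-2})}$ scans, spending time $(m+n)\mathrm{poly}(K)$ per scan. It leaves a *summary* of $(n/k)\mathrm{poly}(K)$ bits. From the summary, the vectors of any block and the membership of its nodes in $B$ can be recovered within the same bounds. These bounds hold whether or not (1) is feasible.

**Proof** The *record* of a node consists of its coordinates in all samples. It has $\mathrm{poly}(K)$ bits. We store all the polynomials. For the current epoch we also store:

- the records, from just before the reset, of the nodes that have $\beta_i=1$ in some sample;
- for each step so far, its kind, its number $\tau$, and its lists $S_0,\dots,S_\rho$, together with the levels of their entries and their records from just before that step.

In a trial that is not abandoned, this takes $(n/k)\mathrm{poly}(K)$ bits.

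Let $I$ be a set of at most $s$ nodes. The procedure Records$(I,t)$ returns their records after the first $t$ steps of the epoch.

1. If $t=0$, compute the records from the stored ones and the polynomials, and return.
2. Call Records$(I,t-1)$.
3. If step $t$ is an edge step, compute $\pi_i$ and the partner of each $i\in I$, using $O(1)$ scans. Call Records$(I',t-1)$, where $I'$ is the set of partners.
4. If step $t$ is a repair step, use one scan to count the $H_t$-neighbors of each $i\in I$ among the entries of each $S_r$ that lie in $A_r$. This gives the levels. A second scan gives the partners, whose records are already stored.
5. Apply lines 3 and 4 of the process.

In line 4, membership of an edge in $H_t$ is decided from its bound and the records of its two ends. The procedure is deterministic given the stored data, so repeated calls agree.

Only edge steps make two recursive calls. There are thus $O(T2^{6\ell})=K^{O(\epsilon^{-2})}$ calls. The recursion has depth at most $T$, and holds $O(s)$ records at each depth.

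To advance one step, we draw the lists using sorted random thresholds and $O(1)$ scans. We obtain the records of their entries from Records, and their levels from $\rho$ further scans. To begin a new epoch, we enumerate the nodes that the reset retains, and compute their records in $\mathrm{poly}(K)$ batches. We then discard the data of the old epoch. The summary is the stored data at the returned step.

Finally, we compute $p(X)$ and test (b) and (c) by running through the at most $k^2$ ordered pairs of blocks. For each pair we recover both blocks and make one scan. Degrees are accumulated for one block at a time. $\square$

**Proof of Theorem 2** Call Solve with $\mu$ uniform and $p=c$. A scan is then a pass over the input. By Lemma 7(a), the result is an $\epsilon$-solution. Write it out block by block. Lemma 8 gives the stated bounds once $a$ is large enough.

To obtain a cut, place node $i$ according to the sign of $\langle g,v_i\rangle+(1-|v_i|^2)^{1/2}g'_i$. Here $g$ is a stored standard Gaussian vector. The $g'_i$ are pairwise independent standard Gaussians, independent of $g$. Each edge sees the same distribution as in hyperplane rounding, whose ratio exceeds $0.8785$ [11]. Precision of $\mathrm{poly}(K)$ bits makes the discretization error negligible, and the $g_i'$ then have a seed of $\mathrm{poly}(K)$ bits. $\square$

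## 9 The algorithm for VECTOR COLORING

We now treat program (1) in general. Let $\lambda\in[-1,1]$ be given, and suppose that some feasible $X^*$ has $c(X^*)\le\lambda$.

The subroutine Cover$(\mu)$ is a multiplicative-weights loop. An edge has weight zero until it is *caught*. Let $L=3\ell$, and start with $W_0=1$ and $W_e=0$ for every edge $e$. For $r=1,\dots,L$ do the following.

1. Call Solve$(\mu,p)$, with $p_e$ proportional to $W_0c_e+W_e$. Let $X^{(r)}$ and $B^{(r)}$ be the result.
2. Multiply $W_0$ by $1+\eta(c(X^{(r)})-\lambda-9\eta)$. Multiply each $W_e$ by $1+\eta(X_e^{(r)}-b_e-9\eta)$.
3. Catch every uncaught edge $e=ij$ that has $X^{(r)}_e>b_e+3\eta$ and both ends outside $B^{(r)}$. Set its weight to $W_e=\min(\mu_i,\mu_j)$.

At the end, call $e=ij$ *heavy* if $W_e>\exp(\eta^2L)\min(\mu_i,\mu_j)$. Let $B$ consist of all the sets $B^{(r)}$, together with an end of least $\mu$-mass of each heavy edge. Return $B$ and the average $X$ of the matrices $X^{(r)}$.

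**Lemma 9** If all calls to Solve satisfy Lemma 7, then $\mu(B)\le(L+1)\gamma$ and $c(X)\le\lambda+19\eta$. Moreover, $X_e\le b_e+23\eta$ for every edge with both ends outside $B$.

**Proof** By Lemma 7(a) and the choice of $X^*$,

$$W_0\big(c(X^{(r)})-\lambda-9\eta\big)+\sum_eW_e\big(X^{(r)}_e-b_e-9\eta\big)\le0.$$

So line 2 does not increase the total weight. By Lemma 7(c), line 3 adds at most $16k$. The final total is therefore at most $17kL$.

Since $\exp(\eta^2L)\ge k^3$, the chosen ends of the heavy edges have mass at most $17L/k^2\le\gamma$. With Lemma 7(b), this bounds $\mu(B)$. It also follows that $W_0\le\exp(\eta^2L)$ at the end.

Each factor in line 2 has the form $1+\eta z$ with $|z|\le3$, so its logarithm is at least $\eta z-9\eta^2$. If a product of at most $L$ such factors is at most $\exp(\eta^2L)$, then the corresponding numbers $z$ sum to at most $10\eta L$. Applied to $W_0$, this gives $c(X)\le\lambda+19\eta$.

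Now let $e$ have both ends outside $B$. Then $e$ is not heavy. Consider the sum of $X^{(r)}_e-b_e$ over all rounds. The rounds before $e$ is caught, or all rounds if it never is, contribute at most $3\eta L$. The round in which it is caught contributes at most $2\le\eta L$. The later rounds contribute at most $19\eta L$. $\square$

The algorithm SublinearVectorColoring$(\lambda)$ runs $P=\lceil2\eta^{-1}\log_2n\rceil$ phases. Each phase is as follows.

1. Let $t_i$ be the number of earlier phases whose set $B$ contains $i$. Put
$$\mu_i=\frac1{2n}+\frac{2^{t_i}}{2\sum_j2^{t_j}}.$$
2. Call Cover$(\mu)$. Store its $L$ summaries, and store $B$ as an explicit list.

The run is abandoned if Solve reports failure, or as soon as $\mu(B)$ exceeds $(L+1)\gamma$. The output is the average of the $P$ matrices. Its vectors are the concatenations of the $PL$ vectors of each node, divided by $\sqrt{PL}$.

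**Lemma 10** With probability at least $1-n^{-3}$, the output satisfies $c(X)\le\lambda+19\eta$, and $X_e\le b_e+27\eta$ for every edge $e$.

**Proof** There are $PL\le n$ calls to Solve, so with the stated probability all of them succeed. In each phase, $\sum_j2^{t_j}$ grows by a factor of at most $1+2\mu(B)$. This factor is at most $1+1/P$, because $P(L+1)\gamma=O(K^{-2})$. The final sum is thus less than $3n$.

Hence each node lies in at most $\log_2(3n)\le\eta P$ of the sets $B$. An edge has an end in $B$ in at most $2\eta P$ phases, and its excess over $b_e$ in those phases is at most 2. Lemma 9 covers the other phases and the objective. $\square$

## 10 Overall complexity

**Proof of Theorem 1** We must supply the scans that Cover needs. The weight of an edge in round $r$ is determined by its input data, by $\mu$ and $W_0$, and by the vectors and memberships of its two ends in the earlier rounds of the same phase. We store the values of $W_0$. After scaling by a common denominator, the weights are integers of $\mathrm{poly}(K)$ bits.

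To produce a scan for round $r$, run through the unordered pairs of blocks, including equal pairs. For each pair, recover both blocks from the summaries of rounds $1,\dots,r-1$. Then make one pass over the input, and emit the edges between the two blocks with their weights. All recursive scans take place between these passes.

Let $C_r$ be the number of passes used by one scan for round $r$. By Lemma 8,

$$C_r\le k^2\Big(1+2A\sum_{r'<r}C_{r'}\Big).$$

Since $L=O(\epsilon^{-2}\log K)$, for all $r\le L+1$ we get

$$C_r\le(3k^2AL)^r=K^{O(\epsilon^{-4}\log K)}.$$

One scan for round $L+1$ identifies the heavy edges and lists $B$. A phase depends on earlier phases only through their stored lists, so the costs of the phases add. Each scan includes a pass of its own. The total time is therefore at most $(m+n)\mathrm{poly}(K)$ times the number of passes.

The $PL$ summaries and the $O(L)$ levels of nested scans take $(n/k)\mathrm{poly}(K)$ bits. This is $O(n/K)$ when $a$ is large enough. Since $\mu_i\ge1/(2n)$, each list $B$ has at most $2n(L+1)\gamma$ nodes. The lists together take $O(nPL\gamma\log n)=O(n/K)$ bits. These bounds hold for every $\lambda$, whether or not $X^*$ exists.

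Run the algorithm for each multiple $\lambda$ of $32\eta$ in $[-1,1]$. Evaluate each result by running through pairs of blocks. Among the results that exceed no bound by more than $27\eta$, keep one with the least $c(X)$.

One of the values of $\lambda$ lies between the optimum and the optimum plus $32\eta$. By Lemma 10, with probability at least $1-n^{-3}$ the result has objective at most the optimum plus $51\eta$. Write it out block by block. Since $64\eta\le\epsilon$, there is room to round the output. $\square$

**Proof of Corollary 4** Take $c$ uniform and $\lambda=1$. For each multiple $b$ of $32\eta$ in $[-1,0]$, run the algorithm with all $b_e=b$. Keep the result with the least $\max_eX_e$. One of these values of $b$ is feasible and within $32\eta$ of the optimum. By Lemma 10, the error is at most $59\eta$. $\square$

## 11 The algorithm for MAXCLIQUE on perfect graphs

**Proof of Corollary 5** For a perfect graph with clique number $\omega\ge2$, the COLORING relaxation has value $-1/(\omega-1)$ [14]. For $\omega\le q$, these values are at least $1/q^2$ apart. So Corollary 4 determines the clique number of any induced subgraph. Subgraphs without edges are handled directly.

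Maintain a clique $J$, initially empty, that extends to a maximum clique. By binary search, find the least $t$ such that the common neighbors of $J$ in $\{1,\dots,t\}$ contain a clique of size $\omega-|J|$. Every such clique contains $t$, so we add $t$ to $J$. This takes $O(q\log n)$ calls in all.

A pass over one of these induced subgraphs is simulated with $O(k^2)$ passes over the input. For each pair of blocks, one pass determines which of their nodes belong to the subgraph, and a second emits the edges. $\square$

## 12 A lower bound

**Proof of Theorem 3** We use the method of Borodin and Cook [3]. The notation in this section is independent of that above. The output alone takes time $n$, so we may assume that $S$ is at most a small constant times $n$. We may also assume that the time is at most $n^2$.

Let $\nu=n/2$. Choose $d$ independent random perfect matchings on $\{1,\dots,\nu\}$, and independent uniform signs $\sigma_i$. The nodes are the pairs $(i,\pm1)$, ordered by $i$. For each matching edge $ij$, join $(i,\sigma_i)$ to $(j,-\sigma_j)$, and $(i,-\sigma_i)$ to $(j,\sigma_j)$. The graph is $d$-regular and bipartite. It is simple with probability bounded away from zero. Adjacency lists are ordered by matching, so a probe reveals one matching edge $ij$ and the product $\sigma_i\sigma_j$.

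By Friedman's theorem [9], with probability $1-o(1)$ all nontrivial adjacency eigenvalues of the union of the matchings are at most $2\sqrt{d-1}+1$ in absolute value. Choose $d$ so that this is at most $\alpha d/2$.

Let $\bar u$ and $\bar u'$ be the means of the output vectors on the two sides of the graph. The average inner product over the edges is then at least $\langle\bar u,\bar u'\rangle-\alpha/2$. For a correct output it follows that

$$|\bar u-\bar u'|^2\ge-4\langle\bar u,\bar u'\rangle\ge2\alpha.$$

Put $z_i=(v_{(i,1)}-v_{(i,-1)})/2$ and $\theta=\sqrt{\alpha/2}$. Then $|z_i|\le1$ and $|\sum_i\sigma_iz_i|\ge\theta\nu$.

Split the indices into intervals of length $h=\lceil C_1S\rceil$, where $C_1$ is a large constant. Call an interval $I$ *correlated* if $|\sum_{i\in I}\sigma_iz_i|\ge\theta h/2$. By the triangle inequality, at least $\theta\nu/(4h)$ full intervals are correlated. Let $q=\lfloor c_1\sqrt{\nu h}\rfloor$, where $c_1$ is a small constant. Our assumption on $S$ gives $h\le q\le\nu/4$. We show that each correlated interval needs more than $q$ probes.

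Fix the algorithm's coins, an interval $I$, and a configuration, including the time. Run the algorithm from this configuration on the random input, for at most $q$ probes. Call a new probe a *collision* if its answer lies in $I$ or has appeared before. Given the past, a collision has probability at most $(h+2q)/(\nu-2q)\le6q/\nu$. For small $c_1$, there are fewer than $\theta h/8$ collisions, except with probability $2^{-\theta h/8}$.

In the graph of revealed matching edges, only a collision can merge two components that meet $I$. So all but at most $\theta h/4$ indices of $I$ share their component with no other index of $I$. Given the answers to the probes, the signs of these indices are independent and uniform, and the output is fixed.

For at most $h$ vectors of length at most one, a sum with independent uniform signs has length at least $x$ with probability at most $2e^{-x^2/(2h)}$ [20]. Take $x=\theta h/4$. The run therefore writes a correlated output for $I$ with probability at most $2^{-\theta h/8}+2e^{-\theta^2h/32}$.

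Now take a union bound over the $O(2^Sn^3)$ choices of interval and configuration. For large $C_1$, with probability $1-o(1)$, every correlated interval takes more than $q$ probes. The input is simple and the output is correct with probability bounded away from zero. Hence some run on a valid input makes at least $q\theta\nu/(4h)=\Omega(n\sqrt{n/S})$ probes. $\square$

Theorem 3 applies to both relaxations, since both have optimum $-1$ on bipartite graphs. For MAXCUT on sparse graphs, at fixed accuracy and in the range (2), the best time with $O(n/K)$ bits is therefore $nK^{\Theta(1)}$. Program (1) also includes the edge-constrained form of the MAX $k$-CUT relaxation [10]. Whether (1) in general admits a slowdown polynomial in $K$ remains open.
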